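# A Direct Proof of the Formulations for Nested Turn Restrictions and Optimum Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Queyranne and Wolsey described the convex hull of the turn-restricted paths of an acyclic digraph when the restrictions are nested. From this they obtained an integral linear program, with $O(m^3)$ variables and constraints, for finding a convex polygon of maximum weight on $m$ points in the plane. We give a simpler proof of both theorems. Scale a rational solution to integers, sort the units of flow entering and leaving each node, and join them in order. The constraints guarantee that every resulting turn is allowed. The proof does not use the integrality of network flows, a reduction to an unrestricted path problem, or disjunctive programming.

**Keywords:** acyclic networks, turn restrictions, path decomposition, convex polygons, extended formulation

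**AMS Mathematics Subject Classification:** 90C27, 90C35, 90C57

## 1 Introduction

Queyranne and Wolsey [7] prove two main theorems, one for each of the following problems.

(i) *Turn-restricted paths.* Each arc of an acyclic digraph has a revenue and a list of the arcs that may follow it. One seeks a path of maximum revenue that respects the lists; turns carry no penalty. Theorem 3 of [7] gives three exact linear programming formulations when the lists are nested. One of them describes the convex hull of the feasible paths in the arc variables alone.

(ii) *Convex polygons.* Each of $m$ distinct points in the plane has a weight of either sign. One seeks a convex polygon, with vertices among these points, that contains the largest total weight. Theorem 4 of [7] gives a linear program of size $O(m^3)$ with an integer optimum. The points need not be in general position.

The only earlier proof we know is that of [7]. It establishes a staircase structure for the lists, passes to Caldwell's expanded network [4], adds and deletes arcs, and contracts subgraphs. It then invokes the integrality of network flows and projects out the auxiliary variables. The geometric theorem uses, in addition, Balas's theorem on unions of polyhedra [1]. We replace all these steps by one counting argument in the given digraph, Lemma 1 below.

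The theorems and formulations are those of [7], and the geometric model goes back to Eppstein et al. [6] and Bautista-Santiago et al. [3]. Joining two sorted lists in order is also an old device, familiar as the north-west corner rule and as first-in first-out routing. Danilov, Karzanov and Koshevoy [5] use orderings of the arcs at each node to decompose unrestricted flows into paths. Closest in method are the convex hull proofs of Bärmann and Schneider [2], who apply Zuckerberg's interval technique [8] to unrestricted paths in acyclic digraphs and to cliques under staircase compatibility. Our contribution is to observe that, for suitable orderings, the inequalities of [7] force the sorted decomposition to respect the turn restrictions. No result from these papers is assumed.

Section 2 sets up the inequalities. Section 3 proves that they are sufficient and deduces Theorem 3 of [7]. Section 4 obtains Theorem 4 of [7] as a special case.

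## 2 Paths with Turn Restrictions in an Acyclic Digraph

Let $D=(V,A)$ be a finite acyclic digraph with a source $0$ that no arc enters and a sink $n$ that no arc leaves. All other nodes are *inner*. Write $\delta^-(q)$ and $\delta^+(q)$ for the sets of arcs entering and leaving $q$, and put $y(F)=\sum_{e\in F}y_e$.

For each arc $e$ entering an inner node $q$ we are given the set $N(e)\subseteq\delta^+(q)$ of arcs that may follow $e$. A $(0,n)$-path is *feasible* if $g\in N(e)$ whenever it uses $g$ immediately after $e$. Let

$$M(e)=\{e'\in\delta^-(q): N(e')\subseteq N(e)\}$$

be the set of arcs into $q$ that are at least as restricted as $e$. Define the polyhedron $P\subseteq\mathbb R^A$ by

$$y(\delta^+(0))=1; \tag{1}$$

$$y(\delta^-(q))=y(\delta^+(q))\quad\text{for every inner node } q; \tag{2}$$

$$y(M(e))\le y(N(e))\quad\text{for every arc } e \text{ entering an inner node}; \tag{3}$$

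$$y\ge 0. \tag{4}$$

The characteristic vector of every feasible path lies in $P$. Indeed, (1), (2) and (4) are clear. For (3), the path uses at most one arc of $M(e)$, and if it does, its next arc is in $N(e)$.

## 3 Nested Compatibility

Call the restrictions *nested* if, at every inner node $q$, the sets $N(e)$ with $e\in\delta^-(q)$ form a chain under inclusion. We assume this throughout the section.

### 3.1 Joining the arcs in order

**Lemma 1.** *Every nonnegative integer vector $x$ satisfying (2) and (3) is a sum of $x(\delta^+(0))$ characteristic vectors of feasible paths.*

*Proof.* Replace each arc $e$ by $x_e$ copies. At each inner node, number the entering copies $1,2,\dots$ in order of increasing $N(e)$. Number the leaving copies $1,2,\dots$ so that, for every $e$, the copies of arcs in $N(e)$ form an initial segment. Both numberings exist because the sets $N(e)$ form a chain, and by (2) they have the same length. Join the $i$th entering copy to the $i$th leaving copy.

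If the $i$th entering copy is a copy of $e$, then the first $i$ entering copies all come from $M(e)$, so

$$i\le x(M(e))\le x(N(e)).$$

Hence the $i$th leaving copy comes from $N(e)$, and the turn is allowed.

Since $D$ is acyclic, following the joins from any copy leads forward to $n$ and backward to $0$. The copies therefore split into feasible paths, one for each copy leaving $0$. $\square$

Now let $y\in P$ be rational, and choose a positive integer $W$ such that $Wy$ is integral. By (1) and Lemma 1, $y$ is the average of $W$ characteristic vectors of feasible paths. Rational points are dense in the rational polyhedron $P$, and the convex hull of finitely many vectors is closed. Together with the inclusion checked in Section 2, this proves:

**Theorem 2.** *If $D$ is acyclic and its turn restrictions are nested, then (1)–(4) define the convex hull of the characteristic vectors of the feasible $(0,n)$-paths.*

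### 3.2 The three formulations of Queyranne and Wolsey

It remains to match Theorem 2 with the statement in [7], where $V=\{0,\dots,n\}$. The Nested Compatibility condition there orders the predecessors of each inner node $q$ so that a turn remains allowed when its predecessor is replaced by an earlier one. The restrictions are thus nested in our sense. The condition also requires that any arc out of $q$ may follow $(0,q)$, and that $(q,n)$ may follow any arc into $q$.

Under these assumptions, list the distinct sets $N(e)$ at a non-isolated inner node $q$ as

$$\delta^+(q)=S^1\supsetneq\dots\supsetneq S^{K_q}\supsetneq S^{K_q+1}:=\emptyset .$$

The blocks used in [7], viewed as sets of arcs, are $A_q^k=\{e\in\delta^-(q):N(e)=S^k\}$ and $B_q^k=S^k\setminus S^{k+1}$. For $e\in A_q^k$, inequality (3) reads

$$\sum_{\ell\ge k}y(A_q^\ell)\le\sum_{\ell\ge k}y(B_q^\ell). \tag{5}$$

The three polytopes of [7] all include (1) and (4). Their remaining constraints are as follows.

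- $P(3)$ consists of (2) and of (5) for $k\ge2$. For $k=1$, (5) follows from (2), so $P(3)=P$.

- $P(2)$ has variables $s_q^k\ge0$, with $s_q^0=s_q^{K_q}=0$, and equations $y(A_q^k)+s_q^{k-1}=y(B_q^k)+s_q^k$ for $1\le k\le K_q$. Summing from $k$ to $K_q$ shows that these equations say exactly that $s_q^{k-1}$ is the slack in (5). So $P(2)$ projects onto $P$.

- $P(1)$ has a variable $u_{eg}\ge0$ for each allowed turn $g\in N(e)$. At each inner node it requires $\sum_g u_{eg}=y_e$ for entering arcs $e$, and $\sum_e u_{eg}=y_g$ for leaving arcs $g$. These equations imply (2). They also imply (3), since every term of $y(M(e))=\sum_{e'\in M(e)}\sum_g u_{e'g}$ has $g\in N(e)$. Conversely, a feasible path lifts to $P(1)$ by setting $u=1$ on its turns and $u=0$ elsewhere. By Theorem 2, $P(1)$ projects onto $P$.

As (3) contains at most one inequality per arc, we have recovered the main combinatorial result of [7].

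**Corollary 3** ([7, Theorem 3]). *Under the Nested Compatibility condition of [7], maximizing any linear function of $y$ over $P(1)$, $P(2)$ or $P(3)$ solves the corresponding optimum path problem. The polytope $P(3)$ has $O(n^2)$ constraints and is the convex hull of the characteristic vectors of the feasible paths.*

## 4 Geometric Applications

### 4.1 Convex polygons of maximum weight

Let $X$ be a set of $m\ge1$ points in the plane, with real weights $f_q$. A *convex polygon* is the convex hull of a nonempty subset of $X$, so points and segments are included. Its *weight* is the total weight of the points of $X$ that it contains. Its *base* is the leftmost of its lowest vertices.

Fix $t\in X$. Let $X^t$ consist of the points of $X$ that are higher than $t$, or at the same height and to its right. The rays from $t$ to these points span an angle smaller than $\pi$. As in [7], form an acyclic digraph $D^t$ whose nodes are the points of $X^t$ and two copies $0_t,n_t$ of $t$. Its arcs are

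- $(0_t,n_t)$, and $(0_t,q)$ and $(q,n_t)$ for all $q\in X^t$;
- $(p,q)$ for all $p,q\in X^t$ such that the ray $tq$ is strictly clockwise from the ray $tp$.

For an arc $e$ entering or leaving $q\in X^t$, let $\theta_q(e)$ be the clockwise angle from the vector $q-t$ to the direction of $e$. This angle is $0$ for $(0_t,q)$, it is $\pi$ for $(q,n_t)$, and it lies strictly between for all other arcs at $q$. For $e$ entering $q$, put

$$N(e)=\{g\in\delta^+(q):\theta_q(g)>\theta_q(e)\}.$$

These sets are defined by thresholds on one function, so they are nested. Finally, following [6], assign to each arc the set

$$T^t(p,r)=\operatorname{conv}(t,p,r)\setminus\operatorname{conv}(t,r).$$

In particular, $T^t(0_t,r)=\emptyset$ and $T^t(p,n_t)=\operatorname{conv}(t,p)\setminus\{t\}$.

**Lemma 4.** *The feasible $(0_t,n_t)$-paths of $D^t$ are exactly the clockwise vertex sequences of the convex polygons $C$ with base $t$. The sets $T^t(e)$ along such a path are disjoint and have union $C\setminus\{t\}$.*

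*Proof.* Consider any path $0_t,q_1,\dots,q_k,n_t$. If $k\le1$, it is feasible and represents the point $t$ or the segment $tq_1$, and the claim about $T^t$ is immediate.

Let $k\ge2$. The triangles $\operatorname{conv}(t,q_i,q_{i+1})$ occupy consecutive sectors at $t$, of total angle less than $\pi$. Their union $C$ is therefore a simple polygon with boundary $t,q_1,\dots,q_k$. If the path enters $q_i$ by $e$ and leaves by $g$, the interior angle of $C$ at $q_i$ is $\theta_{q_i}(e)+\pi-\theta_{q_i}(g)$. So the path is feasible if and only if all interior angles are less than $\pi$. For a simple polygon, this holds if and only if it is convex and all the listed points are vertices.

Conversely, the other vertices of a two-dimensional convex polygon with base $t$ lie in $X^t$ and are seen from $t$ in strictly clockwise order. They thus define a path of $D^t$, which is feasible by the preceding paragraph.

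Apart from $t$, the triangles overlap only along the segments $tq_i$. The set $T^t(q_i,q_{i+1})$ omits the segment $tq_{i+1}$, and the set of the next arc supplies it, except for $t$. This proves the last claim. $\square$

The linear program of [7] has variables $w^t$ for the base, $y^t_e$ for the arcs of $D^t$, and $z^t_q$ for the points covered:

$$\max\ \sum_{t\in X}\Big(f_tw^t+\sum_{q\in X^t}f_qz_q^t\Big) \tag{6}$$

subject to

$$\sum_{t\in X}w^t=1; \tag{7}$$

$$y^t(\delta^+(0_t))=w^t\quad\text{for } t\in X; \tag{8}$$

$$y^t\text{ satisfies (2) and (3) at node } q\quad\text{for } t\in X,\ q\in X^t; \tag{9}$$

$$z_q^t=\sum_{e:\,q\in T^t(e)}y_e^t\quad\text{for } t\in X,\ q\in X^t; \tag{10}$$

$$w,y,z\ge0. \tag{11}$$

*Remark.* By (5), this is program (19)–(25) of [7], with the index $n_t+1$ in its (24) read as $n_t$. The turn $(0_t,q,n_t)$, which represents a segment, is absent from a literal reading of the list $L^t$ in [7]. It is, however, allowed by the blocks that define the program there.

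Place the digraphs $D^t$ side by side and merge their sinks into one node $n$. Add a source $0$ with an arc $(0,0_t)$ carrying $w^t$ for each $t$, and allow every turn at $0_t$. The resulting digraph $D^*$ is acyclic and has nested restrictions. For $D^*$, equation (1) is (7), and constraints (2)–(3) at $0_t$ reduce to (8). So the constraints on $(w,y)$ are precisely (1)–(4) for $D^*$, while (10) makes $z$ a linear function of $y$ with nonnegative coefficients.

By Theorem 2, the feasible region is the convex hull of the vectors given by the feasible paths of $D^*$. By Lemma 4, these vectors correspond to the convex polygons $C$. If $C$ has base $t$, then $w^t=1$, $y^t$ is the characteristic vector of its boundary, $z^t$ is that of $C\cap X^t$, and all other variables vanish. At this vector, (6) equals the weight of $C$. Since $D^*$ has $O(m^3)$ arcs, we have proved the main geometric result of [7].

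**Theorem 5** ([7, Theorem 4]). *For any $m\ge1$ distinct points in the plane and any real weights, the linear program (6)–(11) has a 0–1 optimum solution, which describes a convex polygon of maximum weight. The program has $O(m^3)$ variables and constraints.*

If some weight is nonnegative, as assumed in [7], this polygon is also at least as good as the empty set.

### 4.2 Side constraints and cardinalities

The extensions in [7] follow in the same way. We described the whole feasible region, so any linear objective in $(w,y,z)$ may replace (6). Deleting arcs preserves nestedness, so any set of edges or triangles may be forbidden.

To prescribe a cardinality $K$, give each arc $e$ of $D^*$ a nonnegative integer length $\tau(e)$. Replace each inner node $q$ by nodes $(q,h)$ for $0\le h\le K$, and take $(0,0)$ as source and $(n,K)$ as sink. Replace each arc $e=(p,q)$ by the arcs from $(p,h)$ to $(q,h+\tau(e))$ whose ends exist, and inherit the turn restrictions. These are still nested, and the feasible paths correspond to the feasible paths of $D^*$ of length $K$.

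Taking $\tau(0,0_t)=0$ and $\tau=1$ on each $D^t$ counts the vertices of the polygon. Taking $\tau(0,0_t)=1$ and $\tau(e)=|T^t(e)\cap X|$ on each $D^t$ counts the points it contains. In both cases Theorem 2 gives an integral formulation with $O(m^3K)$ variables and constraints, which is Corollary 5 of [7].

## 5 Concluding Remarks

Nestedness enters the convex hull proof at a single place, the numbering of the copies in Lemma 1. The assumptions of [7] on the arcs $(0,q)$ and $(q,n)$ are not needed for Theorem 2. This lets us apply it directly to $D^*$ and to the layered digraphs of Section 4.2.

The proof is constructive: it decomposes any integer point of $WP$, for a positive integer $W$, into $W$ feasible paths. The contracted network of [7] remains useful for a different purpose, since it also yields an $O(n^2)$ algorithm for the path problem.
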